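# How Accurately Must the Remotest Set Be Found? Finite and Infinite Families of Symmetric Sets in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski's algorithm for feasibility problems with infinitely many sets projects, at step $n$, onto a set that is remotest up to an additive error $\Delta_n$. We determine exactly which error sequences guarantee norm convergence to a feasible point for all families of closed, convex, origin-symmetric sets in a Hilbert space. For positive nonincreasing errors the condition is $\sum_n (n\Delta_n)^{-2}=\infty$, and we give an explicit criterion for arbitrary errors. Whenever it fails, the algorithm can diverge for three closed subspaces of any infinite-dimensional Hilbert space. Thus three sets require the same additive accuracy as infinitely many. Relative errors behave differently: we construct weakness parameters that guarantee convergence for every finite family of such sets, but not for every infinite family.

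**Keywords:** convex feasibility; remotest set; norm convergence; products of projections; greedy algorithm

**MSC:** 47H09; 47J25; 46C05; 41A65

## 1. Introduction

A convex feasibility problem asks for a common point of closed convex sets $C_\alpha$, $\alpha\in\mathcal A$, in a real Hilbert space $X$. It is usually solved by means of the metric projections $P_\alpha$ onto these sets [1]. Put
$$C=\bigcap_{\alpha\in\mathcal A}C_\alpha,\qquad D(x)=\sup_{\alpha\in\mathcal A}\|x-P_\alpha(x)\|.$$
For an infinite family the supremum need not be attained. Zaslavski [2] studied the following method, in which it is approached up to prescribed errors $\Delta_n$.

*Initialization:* pick $x_0\in X$.

*Iterative step:* for $n\ge1$, find $\alpha(n)\in\mathcal A$ such that $x_n=P_{\alpha(n)}(x_{n-1})$ satisfies
$$\|x_n-x_{n-1}\|\ge D(x_{n-1})-\Delta_n. \tag{1}$$

His results, which hold in metric spaces, give $D(x_n)\to0$ whenever $C\neq\emptyset$ and $\Delta_n\to0$. We ask how small the errors must be for the iterates themselves to converge, and whether infinite families need smaller errors than finite ones. Some assumption on the sets, such as symmetry, is necessary, because even exact alternating projections onto two convex sets can diverge in norm [3].

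The closest earlier work concerns relative errors, that is, the rule
$$\|x_n-x_{n-1}\|\ge t_nD(x_{n-1}),\qquad t_n\in[0,1]. \tag{2}$$
For hyperplanes through the origin this is the weak greedy algorithm. Jones [4] proved its convergence for $t_n=1$, and Temlyakov [5] found a necessary and sufficient condition on $\{t_n\}$. Borodin and Kopecká [6] extended his criterion to uniformly quasi-symmetric convex sets. By the results of Livshits and Temlyakov [7] and Novikov [8], the criterion is equivalent to
$$\sum_{j=0}^\infty\tau_j=\infty,\qquad\text{where}\quad \tau_j=\Big(2^{-j}\sum_{n\in I_j}t_n^2\Big)^{1/2},\quad I_j=\{2^j,\dots,2^{j+1}-1\}. \tag{3}$$
Its necessity was established for families of unrestricted cardinality.

Absolute errors in greedy algorithms were studied by Galatenko and Livshits [9], who gave sufficient conditions for convergence and showed that these cannot be essentially weakened. The sharp order for errors in the coefficients was found in [10]. We know of no criterion covering all sequences $\{\Delta_n\}$ in (1).

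For finitely many subspaces, divergent products of projections were constructed by Paszkiewicz [11] with five subspaces and by Kopecká and Müller [12] with three; see also [13]. Those products are not required to obey a selection rule.

In Section 2 we give a condition on $\{\Delta_n\}$ that is sufficient for convergence for every uniformly quasi-symmetric family. In Section 3, the main part of the paper, we prove that it is necessary already for three subspaces. In Section 4 we show that (3), in contrast, is not necessary for finite quasi-symmetric families.

## 2. Preliminaries and the First Main Result

In this section the sets $C_\alpha\subset X$ are closed and $P_\alpha:X\to C_\alpha$ are arbitrary mappings subject to two assumptions. The first comes from [2], and the second is the uniform quasi-symmetry of [6].

(A1) There is $\bar c\in(0,1]$ such that $\|z-x\|^2\ge\|z-P_\alpha(x)\|^2+\bar c\|x-P_\alpha(x)\|^2$ for all $\alpha\in\mathcal A$, $z\in C_\alpha$ and $x\in X$.

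(S) We have $0\in C$, and for every $M>0$ there is $\vartheta\in(0,1]$ such that $-\vartheta z\in C_\alpha$ whenever $\alpha\in\mathcal A$, $z\in C_\alpha$ and $\|z\|\le M$.

Metric projections onto nonempty, closed, convex, origin-symmetric sets satisfy both, with $\bar c=\vartheta=1$.

A *trajectory* is a finite or infinite sequence with $x_n=P_{\alpha(n)}(x_{n-1})$. For a trajectory we write
$$v_n=x_{n-1}-x_n,\qquad a_n=\|v_n\|,\qquad E_j=\sum_{n\in I_j}a_n^2 .$$

The errors $\Delta_n$ may be any nonnegative numbers. Define
$$\kappa_j=\inf\big\{\eta>0:\ \operatorname{Card}\{n\in I_j:\ 2^j\eta\,\Delta_n^2<1\}\le 2^j\eta^2\big\}. \tag{4}$$
The bound on the cardinality in (4) holds for $\eta=1$ and persists when $\eta$ increases.

**Theorem 1.** *Let (A1) and (S) hold, and let $\sum_j\kappa_j=\infty$. Then every infinite trajectory satisfying (1) converges in norm to a point of $C$.*

The proof rests on a lemma that is a form of the argument of Jones [4], as developed in [6,7].

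**Lemma 1.** *Let (A1) and (S) hold. For every infinite trajectory, $\|x_n\|$ is nonincreasing and $\sum_jE_j\le\|x_0\|^2/\bar c$. If the trajectory does not converge in norm to a point of $C$, then there are $\gamma_j>0$ with $\sum_j\gamma_j<\infty$ such that, for all large $j$,*
$$D(x_{n-1})\ge2(2^j\gamma_j)^{-1/2},\qquad n\in I_j. \tag{5}$$

**Proof.** Put $\beta_k=\|x_{k-1}\|^2-\|x_k\|^2$. Assumption (A1) with $z=0$ gives $\beta_k\ge\bar ca_k^2$, which proves the first assertion.

For $z\in C_{\alpha(k)}$, (A1) also gives $2\langle z,v_k\rangle\le\beta_k$. Take $\vartheta$ from (S) for some $M>\|x_0\|$, and apply this inequality to $z=-\vartheta P_{\alpha(k)}(x_n)$. We obtain
$$-2\langle x_n,v_k\rangle\le\beta_k/\vartheta+2a_kD(x_n).$$
Let $S_n=1+a_1+\dots+a_n$. For $m<n$ it follows that
$$\|x_m-x_n\|^2=\sum_{k=m+1}^n\big(\beta_k-2\langle x_n,v_k\rangle\big)\le(1+\vartheta^{-1})\sum_{k>m}\beta_k+2D(x_n)S_n.$$
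If $\liminf D(x_n)S_n=0$, this makes $\{x_n\}$ a Cauchy sequence. Its limit lies in $C$, because $\liminf D(x_n)=0$.

Otherwise $D(x_n)S_n\ge c>0$ for all large $n$, and (5) holds with $\gamma_j=4c^{-2}2^{-j}S_{2^{j+1}-1}^2$. These numbers are summable, since
$$2^{-j/2}S_{2^{j+1}-1}\le2^{-j/2}+\sum_{i\le j}2^{-(j-i)/2}E_i^{1/2}$$
and the convolution of an $l^1$ sequence with an $l^2$ sequence lies in $l^2$. □

**Proof of Theorem 1.** Suppose that the conclusion fails, and let $j$ be large. By (1) and (5), each $n\in I_j$ with $\Delta_n<(2^j\gamma_j)^{-1/2}$ satisfies $a_n>(2^j\gamma_j)^{-1/2}$. There are at most $2^j\gamma_jE_j$ such indices. Hence $\eta=\gamma_j+E_j$ is admissible in (4), and $\kappa_j\le\gamma_j+E_j$. This contradicts $\sum_j\kappa_j=\infty$. □

**Proposition 1.** *If $\{\Delta_n\}$ is positive and eventually nonincreasing, then $\sum_j\kappa_j=\infty$ if and only if $\sum_n(n\Delta_n)^{-2}=\infty$.*

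**Proof.** Put $\xi_j=2^{-j}\Delta_{2^j}^{-2}$ and let $j$ be large. If $\eta<\xi_j$, every $n\in I_j$ is counted in (4). If $\eta=2\xi_{j+1}$, none is. Thus $\min\{1,\xi_j\}\le\kappa_j\le2\xi_{j+1}$. Also $\xi_j/4\le\sum_{n\in I_j}(n\Delta_n)^{-2}\le2\xi_{j+1}$. Both series therefore diverge exactly when $\sum_j\xi_j$ does. □

**Example 1.** The errors $\Delta_n=n^{-1/2}\log^\beta(n+1)$ satisfy the condition exactly when $\beta\le1/2$. For a nonmonotone example, let $\Delta_n=0$ on a fraction $p_j$ of $I_j$ and $\Delta_n=n^{-1/4}$ elsewhere. Then $\sqrt{p_j}\le\kappa_j\le\max\{\sqrt{p_j},2^{(1-j)/2}\}$, so the condition becomes $\sum_j\sqrt{p_j}=\infty$.

## 3. The Second Main Result

We now show that the condition of Theorem 1 cannot be relaxed, even for three subspaces.

**Theorem 2.** *Let $\sum_j\kappa_j<\infty$ and let $X$ be infinite-dimensional. Then there exist closed subspaces $L_1,L_2,L_3\subset X$ and a trajectory of orthogonal projections onto them that satisfies (1) for every $n\ge1$ and does not converge in norm.*

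During the block $I_j$, the trajectory will move from near $e_j$ to near $e_{j+1}$, where $\{e_j\}$ is orthonormal. Motion along quarter circles goes back to [3]. The idea of letting a few projections imitate many through widely separated powers comes from [11,12]. Our use of binary digits was suggested by the factorization of distance matrices in [14], and the chains in Step 3 are modeled on switched-capacitor circuits.

Two further difficulties arise here. The number of available steps leaves only a constant factor to spare. Moreover, rule (1) can interrupt any planned order of projections. For this reason all estimates below allow arbitrary inserted steps.

**Proof.**

*Step 1. Parameters.* Put
$$\eta_j=\sum_{i\ge0}2^{-|i-j|}\big(\kappa_i+(i+1)^{-2}\big),\qquad\delta_j=(2^j\eta_j)^{-1/2}.$$
Then $\sum_j\eta_j<\infty$, $\eta_j\ge(j+1)^{-2}$ and $\delta_j/2\le\delta_{j+1}\le\delta_j$. Since $\eta_j>\kappa_j$,
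$$\operatorname{Card}\{n\in I_j:\ \Delta_n<\delta_j\}\le2^j\eta_j^2. \tag{6}$$

A number $\epsilon\in(0,1)$ and an integer $j_0$ will be fixed at the end. Put $\sigma_j=\epsilon\delta_j$. We write $A\lesssim B$ if $A\le cB$ with an absolute constant $c$. We assume that $j_0$ exceeds a sufficiently large absolute constant and that $\eta_j\le1/4$ for $j\ge j_0$.

*Step 2. Encoding the tangents of a quarter circle.* For $j\ge j_0$ let $\ell_j=\lceil4\log_2j\rceil$. Choose orthonormal vectors $e_j$ and $w_{j,r}$, where $j\ge j_0$ and $1\le r\le\ell_j$, whose closed span $Y$ has infinite codimension. Let $\mathcal F_j$ consist of the $4\ell_j+1$ vectors
$$f_{j,0}=\sigma_jj^4\sum_{r=1}^{\ell_j}2^{-r/2}w_{j,r},\qquad f_{j,r,d}=\sigma_j\big(j^4w_{j,r}+2^{-r/2}d\big),$$
where $1\le r\le\ell_j$ and $d\in\{\pm e_j\pm e_{j+1}\}$. Put $\mathcal F_{j_0-1}=\emptyset$ and $\mathcal F=\bigcup_j\mathcal F_j$.

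Fix $j\ge j_0$, which we partly suppress in the notation, and put $q=j^2$, $\theta=\pi/(2q)$. Every number in $[-1,1]$ is within $2^{-\ell_j}$ of a sum $\sum_{r=1}^{\ell_j}\pm2^{-r}$. So for $0\le s<q$ there are $d_{s,r}\in\{\pm e_j\pm e_{j+1}\}$ such that
$$h_s=\sum_{r=1}^{\ell_j}2^{-r}d_{s,r}$$
is within $2j^{-4}$ of $-\sin(s\theta)e_j+\cos(s\theta)e_{j+1}$. Rotating $h_s$ through a right angle in the plane of $e_j,e_{j+1}$, we obtain a vector $y_s\perp h_s$ within $2j^{-4}$ of $\cos(s\theta)e_j+\sin(s\theta)e_{j+1}$. Put
$$u_s=y_s-j^{-4}\sum_{r=1}^{\ell_j}2^{-r/2}\langle d_{s,r},y_s\rangle w_{j,r}\quad(0\le s<q),\qquad u_q=e_{j+1}.$$
Taylor's formula gives
$$\|u_0-e_j\|\lesssim j^{-4},\qquad\|u_{s+1}-u_s-\theta h_s\|\lesssim j^{-4}. \tag{7}$$

Call the vectors $f_s^0=f_{j,0}$ and $f_s^r=f_{j,r,d_{s,r}}$, $1\le r\le\ell_j$, *active for $s$*. By direct computation,
$$\sigma_jh_s=\sum_{r=1}^{\ell_j}2^{-r/2}f_s^r-f_s^0,\qquad\langle f_s^r,u_s\rangle=0\quad(0\le r\le\ell_j). \tag{8}$$

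Let $u$ be one of $e_j,e_{j+1},h_s,u_s$. Then $u\perp\mathcal F_i$ for $|i-j|>1$. Moreover, $\langle f_{i,0},u\rangle=0$ and $|\langle f_{i,r,d},u\rangle|\lesssim2^{-r/2}\sigma_i$ for all $i$. Hence
$$\sum_{f\in\mathcal F}|\langle f,u\rangle|\lesssim\sigma_j. \tag{9}$$

*Step 3. The three subspaces.* Give the vectors $f\in\mathcal F_j$ distinct positive integer labels $\lambda(f)\le8\ell_j+2$, all of the same parity as $j$. Put
$$U_j=2^{\lfloor j/4\rfloor},\qquad\omega_j=2^{-\sqrt j/2},\qquad T_f=2^{\lambda(f)\lfloor\sqrt j\rfloor},\qquad R_f=U_j/T_f.$$
Since $j_0$ is large, $T_f$ and $R_f$ are integers not smaller than $1/\omega_j$.

Let $f\in\mathcal F_j$, and let $\phi\ne f$ belong to $\mathcal F_{j-1}\cup\mathcal F_j\cup\mathcal F_{j+1}$. Then $\lambda(\phi)\ne\lambda(f)$, and
$$\log_2\frac{T_\phi}{T_f}=(\lambda(\phi)-\lambda(f))\lfloor\sqrt j\rfloor+O(\log j),\qquad\log_2\frac{R_\phi}{R_f}=-\log_2\frac{T_\phi}{T_f}+O(1).$$
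Consequently,
$$T_\phi\le\omega_jT_f\qquad\text{or}\qquad R_\phi\le\omega_jR_f. \tag{10}$$

To each $f\in\mathcal F_j$ attach a *chain* $z_0,\dots,z_8$ with $z_0=f$ and $z_8=0$. The vectors $z_1,\dots,z_7$ of all the chains are chosen mutually orthogonal in $Y^\perp$, with $\|z_p\|^2=1/\mu_p$, where
$$(\mu_1,\dots,\mu_7)=(1,\ T_f,\ 1,\ U_j,\ 1,\ R_f,\ 1).$$
The *edges* of the chain are $g_p=z_{p-1}-z_p$, $1\le p\le8$. In this order they receive the colors
$$1,\ 2,\ 1,\ 3,\ 1,\ 2,\ 3,\ 2.$$
Let $L_i$ be the orthogonal complement of the set of all edges of color $i$ in all chains.

Each edge involves exactly one of the unit vectors $z_1,z_3,z_5,z_7$ of its chain, and this vector is orthogonal to all other edges of the same color. Also $\sum_{f\in\mathcal F}\|f\|^2<\infty$. Therefore the edges of color $i$ form a Riesz basis of $L_i^\perp$, and each $v\in L_i^\perp$ has an expansion in them with
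$$v=\sum_gc_gg,\qquad\sum_gc_g^2\le\|v\|^2. \tag{11}$$

The function $D(h)=\max_i\operatorname{dist}(h,L_i)$ is now a seminorm. Along any trajectory,
$$|\langle v_n,h\rangle|\le a_nD(h). \tag{12}$$
By (11), $D(h)\le\sum_g|\langle g,h\rangle|$, where the sum runs over all edges. For $h\in Y$ this sum equals $\sum_{f\in\mathcal F}|\langle f,h\rangle|$. In particular, $D(f)\lesssim\ell_j\sigma_j^2j^8\lesssim j^{11}2^{-j}$ for $f\in\mathcal F_j$. Using also (9), we obtain
$$D(z_p)\le2/\mu_p\ \ (1\le p\le7),\qquad D(f)\le U_j^{-2},\qquad D(e_j),\,D(e_{j+1}),\,D(h_s)\lesssim\sigma_j. \tag{13}$$

*Step 4. The planned order of projections.* We use words in the letters $1,2,3$, read from left to right, and write $|W|$ for the length of $W$. For $f\in\mathcal F_j$ put
$$W_f=\big((12)^{T_f}(13)^{T_f}\big)^{R_f}\big((12)^{R_f}(23)^{R_f}\big)^{T_f},\qquad|W_f|=8U_j.$$
With $N_r=\lceil U_j/(r+1)^2\rceil$, define
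$$V_s=(W_{f_s^0})^{N_0}(W_{f_s^1})^{N_1}\cdots(W_{f_s^{\ell_j}})^{N_{\ell_j}}.$$
Since $j_0$ is large, we have $N_r\ge1/\omega_j$ and $|V_s|\le32U_j^2$, and some power $Z_s$ of $V_s$ satisfies
$$2^{j-2}/q\le|Z_s|\le2^{j-1}/q.$$

A finite trajectory *executes* $W$ if its index sequence contains $W$ as a subsequence. Let $K(W,h)\in[0,\infty]$ be the least constant such that
$$|W|\,|\langle x,h\rangle|\le K(W,h)\sum_na_n$$
for every point $x$ of every trajectory executing $W$. This quantity is subadditive and absolutely homogeneous in $h$. We claim that
$$K(Z_s,h_s)\lesssim1/\sigma_j. \tag{14}$$

Suppose that a word $W'$ contains $k$ disjoint blocks equal to $W$, with $k|W|\ge\nu|W'|$. A trajectory executing $W'$ splits into $k$ parts executing $W$, one of which has at most $1/k$ of the total length $\sum a_n$. Apply the definition of $K(W,h)$ on that part, and use (12) to pass to any other point. This gives
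$$K(W',h)\le\nu^{-1}K(W,h)+|W'|\,D(h). \tag{15}$$

If $g$ is an edge of color $i$, then $\langle x,g\rangle=0$ immediately after a projection onto $L_i$. By (12) and (13), $K(W,g)\le2D(g)\le8$ for each two-letter word $W$ containing $i$. For the chain of $f\in\mathcal F_j$, the four numbers
$$K(12,z_0-z_2),\quad K(13,z_2-z_4),\quad K(12,z_4-z_6),\quad K(23,z_6-z_8)$$
are therefore at most $16$. Now (13) and (15) yield
$$K\big((12)^{T_f}(13)^{T_f},\,z_0-z_4\big)\lesssim1,\qquad K\big((12)^{R_f}(23)^{R_f},\,z_4-z_8\big)\lesssim1.$$
Since $D(z_0),D(z_4)\le2/U_j$ and $f=z_0-z_8$, a second application of (15) gives $K(W_f,f)\lesssim1$. A third gives $K(V_s,f_s^r)\lesssim(r+1)^2$. By (8), $K(V_s,h_s)\lesssim1/\sigma_j$. Finally,
$$|Z_s|\,D(h_s)\lesssim\frac{2^j\sigma_j}{j^2}=\frac{\epsilon^2}{j^2\eta_j\sigma_j}\lesssim\frac1{\sigma_j},$$
so (14) follows from (15).

*Step 5. The trajectory.* Let $x_0=e_{j_0}$. The *plan* for the block $I_j$ is the word $Z_0Z_1\cdots Z_{q-1}$ if $j\ge j_0$, and the empty word otherwise.

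Call a step $n\in I_j$ *forced* if $n=1$ or $D(x_{n-1})>\min\{\Delta_n,\delta_j\}$, and *free* otherwise. At a forced step, project onto a remotest subspace. At a free step, use the next unused letter of the plan. If none is left, repeat the preceding projection, so that $a_n=0$. Every step satisfies (1). Also $\|x_n\|\le1$ and $\sum_jE_j\le1$.

A forced step $n\in I_j$ with $n>1$ has $\Delta_n<\delta_j$ or $a_n>\delta_j$. By (6), the number of forced steps in $I_j$ is at most $2^j\eta_j(\eta_j+E_j)$. This holds for $j=0$ as well, since $\eta_0\ge1$. By the Cauchy–Schwarz inequality, their total length $F_j$ satisfies
$$\sigma_jF_j\le\epsilon(\eta_j+E_j). \tag{16}$$

Fix $j\ge j_0$. Fewer than $2^{j-1}$ steps of $I_j$ are forced, so the plan is completed with at least one free step to spare. For $s<q$, let $n_s+1$ be the step that uses the first letter of $Z_s$. Let $n_q+1$ be the first free step after the plan is completed.

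Put $J_s=\{n_s+1,\dots,n_{s+1}\}$. Let $A_s$ be the total length of the steps in $J_s$, and let $F_{j,s}$ be that of the forced ones. By (7) and (14),
$$|\langle x_{n_{s+1}},u_{s+1}-u_s\rangle|\lesssim\frac{A_s}{2^j\sigma_j}+j^{-4}. \tag{17}$$

*Step 6. Inactive chains have little effect.* Let $\phi\in\mathcal F_{j-1}\cup\mathcal F_j\cup\mathcal F_{j+1}$ be a vector that is not active for $s$. In this step $z_p,g_p,\mu_p$ refer to its chain. Let $c_{n,p}$ be the coefficient of $g_p$ in the expansion (11) of $v_n\in L_{\alpha(n)}^\perp$, taken to be zero if the color of $g_p$ is not $\alpha(n)$. We claim that
$$\Big|\sum_{n\in J_s}c_{n,1}\Big|\lesssim F_{j,s}+\omega_j\delta_j|Z_s|. \tag{18}$$

For $1\le p\le7$ we have $\mu_p\langle v_n,z_p\rangle=c_{n,p+1}-c_{n,p}$. With $\zeta_p=\sum_{1\le i<p}\mu_iz_i$, it follows that
$$c_{n,1}=c_{n,p}-\langle v_n,\zeta_p\rangle,\qquad1\le p\le8. \tag{19}$$

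We choose $p=p(n)$ as follows. A free step in $J_s$ uses a letter from a run $(12)^{T_f}$, $(12)^{R_f}$, $(13)^{T_f}$ or $(23)^{R_f}$ of a word $W_f$ with $f$ active. Since $f\ne\phi$, (10) applies, and we define $p(n)$ by this table.

| | run of $12$ | run of $13$ | run of $23$ |
|---|---|---|---|
| $T_\phi\le\omega_jT_f$ | 4 | 2 | 3 |
| otherwise (so $R_\phi\le\omega_jR_f$) | 7 | 8 | 5 |

The color of the chosen edge does not occur in the run, so $c_{n,p(n)}=0$. At a forced step put $p(n)=p(n-1)$, which makes sense because the first step of $J_s$ is free. By (11),
$$\sum_{n\in J_s}|c_{n,p(n)}|\le F_{j,s}.$$

Summation by parts shows that $\sum_{n\in J_s}\langle v_n,\zeta_{p(n)}\rangle$ equals
$$\langle x_{n_s},\zeta_{p(n_s+1)}\rangle-\langle x_{n_{s+1}},\zeta_{p(n_{s+1})}\rangle+\sum_{n_s<n<n_{s+1}}\langle x_n,\zeta_{p(n+1)}-\zeta_{p(n)}\rangle. \tag{20}$$
Every nonzero term involves a point $x_n$ that is followed by a free step of $I_j$. Such a point satisfies $D(x_n)\le\delta_j$. For $1\le i\le7$ we have $z_i=\sum_{p>i}g_p$, and hence $|\langle x_n,z_i\rangle|\le14\delta_j$.

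Assign the weight $\sum_{p\le i<p'}\mu_i$ to a change between two values $p<p'$, in either direction. Assign the weight $\sum_{i=1}^7\mu_i$ to each of the two end terms. Then the absolute value of (20) is at most $14\delta_j$ times the total weight.

Within a power of $W_f$, runs of $13$ and of $23$ are adjacent only to runs of $12$. Entering or leaving a run $(13)^{T_f}$ has weight $T_\phi+1$ in the first row of the table and weight $1$ in the second. In both cases this is at most $2\omega_jT_f$. Entering or leaving a run $(23)^{R_f}$ has weight $1$ in the first row and $R_\phi+1$ in the second. In both cases this is at most $2\omega_jR_f$. These changes therefore have total weight $\lesssim\omega_j|Z_s|$.

The remaining terms occur at the ends of the powers $(W_{f_s^r})^{N_r}$. Each has weight $\lesssim U_j$, while each such power has length at least $8U_j/\omega_j$. Their total weight is also $\lesssim\omega_j|Z_s|$. Together with (19), this proves (18).

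*Step 7. Divergence.* Since $u_s\in Y$,
$$\langle v_n,u_s\rangle=\sum_{\phi\in\mathcal F}c_{n,1}(\phi)\langle\phi,u_s\rangle,$$
where $c_{n,1}(\phi)$ is the coefficient of the first edge of the chain of $\phi$. By (8) and the orthogonality noted before (9), only the vectors treated in Step 6 contribute. Hence (9) and (18) give
$$|\langle x_{n_s}-x_{n_{s+1}},u_s\rangle|\lesssim\sigma_jF_{j,s}+\omega_j\sigma_j\delta_j|Z_s|. \tag{21}$$

Put $\pi_j=\langle x_{2^j-1},e_j\rangle$. The steps of $I_j$ outside $J_0\cup\dots\cup J_{q-1}$ are forced or have length zero. By (12) and (13), they change the inner products with $e_j$ and $e_{j+1}$ by $\lesssim\sigma_jF_j$. We also have
$$\sum_sA_s\le(2^jE_j)^{1/2},\qquad\omega_j\sigma_j\delta_j2^j\le\omega_j(j+1)^2\lesssim j^{-2}.$$
Summing (17) and (21) over $s$, and using (7) and (16), we arrive at
$$|\pi_{j+1}-\pi_j|\lesssim\epsilon(\eta_j+E_j)+\epsilon^{-1}(\eta_jE_j)^{1/2}+j^{-2}.$$

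Before the block $I_{j_0}$ all nonzero steps are forced. Thus
$$|\pi_{j_0}-1|\lesssim\sigma_{j_0}\sum_{j<j_0}F_j\le\epsilon\sum_{j<j_0}(\eta_j+E_j).$$
Since $\sum_jE_j\le1$, we conclude that, for every $j\ge j_0$,
$$|\pi_j-1|\lesssim\epsilon\Big(1+\sum_{i\ge0}\eta_i\Big)+\epsilon^{-1}\Big(\sum_{i\ge j_0}\eta_i\Big)^{1/2}+j_0^{-1}.$$
Choose first $\epsilon$ and then $j_0$ so that $\pi_j\ge1/2$ for all $j\ge j_0$. If $\{x_n\}$ converged in norm, the orthonormality of $\{e_j\}$ would give $\pi_j\to0$. This completes the proof of Theorem 2. □

Combining Theorems 1 and 2 with Proposition 1, we obtain the criterion.

**Proposition 2.** *Let $X$ be infinite-dimensional and let $\Delta_n\ge0$. The following are equivalent:*

*(i) $\sum_j\kappa_j=\infty$;*

*(ii) for every family satisfying (A1) and (S), every infinite trajectory obeying (1) converges in norm to a point of $C$;*

*(iii) for every three closed subspaces, every infinite trajectory of orthogonal projections obeying (1) converges in norm.*

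*For positive nonincreasing errors, these statements are also equivalent to $\sum_n(n\Delta_n)^{-2}=\infty$.*

The number three is optimal, since every product of projections onto two subspaces converges in norm [15].

## 4. The Third Main Result

We return to rule (2) and to metric projections. If (3) fails, then by [5,8] there is a family of hyperplanes through the origin with a trajectory that obeys (2) and does not converge in norm to a common point. The counterpart of Theorem 2 for this rule is false, for any finite number of sets.

**Theorem 3.** *There is a sequence $\{t_n\}\subset[0,1]$ with $\sum_j\tau_j<\infty$ such that, for every finite family of closed convex sets satisfying (S), every infinite trajectory of metric projections obeying (2) converges in norm to a point of $C$.*

The reason is that projections onto a bounded number of sets cannot closely follow every prescribed pattern of step lengths.

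**Lemma 2.** *For every integer $m\ge1$ and every $G>0$ there are $b_1,\dots,b_N\ge0$ with $\sum b_n^2=1$ and the following property. If $\rho>0$ and a trajectory $x_0,\dots,x_N$ of metric projections onto at most $m$ closed convex sets satisfies $a_n\ge\rho b_n$ for all $n$, then $\sum a_n^2\ge G\rho^2$.*

**Proof.** Let $0\le l<n\le N$. The projection inequality $\langle v_n,P_{\alpha(n)}(x_l)-x_n\rangle\le0$ gives
$$\|x_l-x_n\|^2-\|x_l-x_{n-1}\|^2=2\langle v_n,x_l-x_n\rangle-a_n^2\le2a_nD(x_l)-a_n^2.$$
Summing over $n$, we get $\sum_{n>l}a_n^2\le2D(x_l)\sum_{n>l}a_n$. By the Cauchy–Schwarz inequality,
$$\sum_{n>l}a_n^2\le4(N-l)D(x_l)^2. \tag{22}$$

We argue by induction on $m$, and by scaling we may take $\rho=1$. For $m=1$ the sequence $(0,1)$ has the property vacuously, because $a_2=0$.

Let $m\ge2$, and let $b'$ be a sequence of length $N'$ that works for $m-1$ and $2G$. Choose $Q$ so that $H=\sum_{k=1}^Q1/k\ge16G(N')^2$. Let $b$ consist of the segments $(2kH)^{-1/2}b'$ for $k=Q,Q-1,\dots,1$, in this order, followed by the single entry $2^{-1/2}$. Then $\sum b_n^2=1$.

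Let $B_k$ be the sum of $a_n^2$ over segment $k$. If this segment uses at most $m-1$ sets, the induction hypothesis gives $B_k\ge G/(kH)$.

Otherwise the segment visits every set, so its starting point $x_l$ satisfies $D(x_l)^2\le N'B_k$. Here $N-l=kN'+1\le2kN'$. Since $a_N^2\ge1/2$, inequality (22) yields $1/2\le8k(N')^2B_k$, and again $B_k\ge G/(kH)$. Summation over $k$ finishes the induction. □

**Proof of Theorem 3.** For $k\ge1$ let $b^{(k)}$ be given by Lemma 2 with $m=k$ and $G=4^k$. After appending zeros, we may assume that its length $N_k$ is a power of $2$. Choose pairwise disjoint sets $\mathcal J_k$, each consisting of $N_k$ integers $j$ with $2^j\ge N_k$.

For $j\in\mathcal J_k$, let $\{t_n\}_{n\in I_j}$ consist of consecutive copies of $2^{-k}N_k^{-1/2}b^{(k)}$. Put $t_n=0$ in all other blocks. Then $\tau_j=2^{-k}/N_k$ for $j\in\mathcal J_k$, so $\sum_j\tau_j=1$.

Suppose that a trajectory for a family of $m$ sets satisfying (S) obeys (2) but does not converge in norm to a point of $C$. Let $k\ge m$ be large and let $j\in\mathcal J_k$. By (5), $a_n\ge2t_n(2^j\gamma_j)^{-1/2}$ on $I_j$. Applying Lemma 2 to each copy of $b^{(k)}$, we obtain
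$$E_j\ge4^k\cdot\frac4{2^j\gamma_j}\sum_{n\in I_j}t_n^2=\frac4{N_k^2\gamma_j}.$$
Hence $\sum_{j\in\mathcal J_k}(\gamma_jE_j)^{1/2}\ge2$ for all large $k$. This is impossible, because $\{\gamma_j\}$ and $\{E_j\}$ are both summable. □

## 5. Conclusions

For uniformly quasi-symmetric families in an infinite-dimensional Hilbert space, the algorithm of [2] is guaranteed to converge in norm to a feasible point exactly when $\sum_j\kappa_j=\infty$. In particular, errors of order $\sqrt{\log n/n}$ are admissible, while any larger power of the logarithm allows divergence. Three subspaces already attain this threshold, so passing to infinitely many sets requires no extra additive accuracy.

With relative errors, finite families converge under strictly more sequences of weakness parameters than infinite families. We have not determined the exact criterion on these parameters for finite families.
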